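# ProbeIndex: Space-Optimal Biharmonic Distance Queries on Graphs via Adapted Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The biharmonic distance is a Euclidean metric on the nodes of a graph, so random probes store all of its values to relative error $\varepsilon$ in $O(n\log n/\varepsilon^2)$ words. For general Euclidean metrics, the quadratic dependence on $1/\varepsilon$ is unavoidable. We show that biharmonic distance needs only a linear dependence. Every graph with polynomially bounded integer weights has an index of $O(n\log n/\varepsilon)$ words that answers any query in time $(\log n/\varepsilon)^{O(1)}$, whatever the mixing time and the degrees. The index is built in polynomial time, and its size is optimal up to logarithmic factors.

We also determine the space needed by harmonic distances of every order $p>0$. It is $\widetilde\Theta(n/\varepsilon)$ for $p\le2$ and $\widetilde\Theta(n/\varepsilon^2)$ for $p>2$, both capped at $n^2$. Thus biharmonic distance is exactly the last order at which random projection can be beaten by more than logarithmic factors.

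## 1 INTRODUCTION

Many graph distances are quadratic forms in a power of the Laplacian pseudoinverse. The first power gives resistance distance. The second gives the biharmonic distance of Lipman et al. [2], which is used in centrality and clustering [3, 5]. Higher powers give the harmonic distances studied by Black et al. [5].

There are two ways to answer biharmonic distance queries. Local algorithms explore the graph anew for each pair [1, 4]. The ProbeWalk algorithm of Zheng and Zhang [1] achieves relative error in this way, but its cost grows with the mixing time. An index avoids this cost by preprocessing. The smallest index we know of for general graphs is a Johnson–Lindenstrauss table, as in Yi et al. [3], with $O(\log n/\varepsilon^2)$ numbers per node. Zheng and Zhang identify this dense table as the obstacle to that approach. They close by asking about harmonic distances of higher order.

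This leaves a basic question: how much must be stored to know all these distances? Arbitrary Euclidean metrics need $\Omega(n/\varepsilon^2)$ bits when $\varepsilon\ge n^{-1/2}$ [7], so any substantial saving must use the graph. We answer the question up to logarithmic factors.

- We introduce *adapted probes*. They estimate squared lengths as accurately as independent probes, up to a constant factor, while making a prescribed nearly orthogonal family of vectors sparse (Lemma 3.5).
- We present `ProbeIndex`, which stores $O(n\log n/\varepsilon)$ words and answers queries in time $(\log n/\varepsilon)^{O(1)}$ without access to the graph (Theorem 3.9). It extends to every order $0<p<2$, including resistance distance (Corollary 3.10).
- We prove that every order needs $\Omega(\min\{n/\varepsilon,n^2\})$ bits, and that every order $p>2$ needs $\Omega(\min\{n/\varepsilon^2,n^2\})$ bits (Theorems 4.1 and 4.2). For integer orders, the hard graphs are unweighted.

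These results are theoretical. The preprocessing is not nearly linear, and the exponent in the query time is large.

## 2 PRELIMINARIES

### 2.1 Notations

Let $G=(V,E,w)$ be a connected undirected graph with $n\ge2$ nodes and positive integer weights at most $n^{O(1)}$. A word has $O(\log n)$ bits. The Laplacian is $L$ and its pseudoinverse is $L^\dagger$. The nonzero eigenvalues of $L$ lie in $[n^{-2},n^{O(1)}]$.

We write $\mathbf 1_u$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $b_{st}=\mathbf 1_s-\mathbf 1_t$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. "With high probability" means with probability $1-n^{-c}$ for any prescribed constant $c$.

For a scalar or vector valued function $f$ on $V$, put $(Lf)_u=\sum_vw_{uv}(f_u-f_v)$. The *biharmonic embedding* is $\phi_u=L^\dagger\mathbf 1_u$. Its points are distinct, and $(L\phi)_u=\mathbf 1_u-\mathbf 1/n$.

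Given a nonempty set $T\subseteq V$, let $h_x(u)$ be the probability that the random walk from $u$ reaches $x$ before $T$. Set $h_x=0$ for $x\in T$. The following standard fact holds for arbitrary positive weights. Here $R$ denotes effective resistance.

**Lemma 2.1.** *If $q$ vanishes on $T$ and $Lq=b_{st}$ outside $T$, then*
$$|q_u|\le R(s,t)\min\{1,\ h_s(u)+h_t(u)\}.$$

*Proof.* Contract $T$ to one node. Then $q$ is the potential of a unit current from $s$ to $t$. All its values, including $0$, lie in $[q_t,q_s]$. By Rayleigh monotonicity, $q_s-q_t\le R(s,t)$. Finally, $q_u$ is the expected value of $q$ at the first visit of the walk to $T\cup\{s,t\}$. ∎

### 2.2 Problem Definition

**Definition 2.2.** The squared harmonic distance of order $p>0$ is
$$\beta_p(s,t)=b_{st}^\top(L^\dagger)^pb_{st}.$$

Thus $\beta_1=R$, and $\beta:=\beta_2$ equals $\|\phi_s-\phi_t\|^2$. As in [1], we omit the word "squared". Cauchy–Schwarz gives $R\le\sqrt{2\beta}$.

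**Problem 1** (Distance index). Given $G$, $p$ and $\varepsilon$, produce a string from which a fixed query algorithm, without access to $G$, can estimate every $\beta_p(s,t)$. For each pair, the answer must lie in $(1\pm\varepsilon)\beta_p(s,t)$ with probability at least $2/3$.

For upper bounds we assume $1/n\le\varepsilon\le1/2$. For smaller $\varepsilon$, one can list all the distances.

### 2.3 Existing Algorithms

*SWF and ProbeWalk.* With truncation length $\ell$, SWF [4] takes time $O(\ell^5/\varepsilon_{\rm abs}^2)$ for absolute error. ProbeWalk [1] takes time $O(\ell^3/\varepsilon^2)$ for relative error, up to a factor depending on the degrees. Both need the graph at query time.

*Random projection and BD-Index.* Projecting the points $(L^\dagger)^{p/2}\mathbf 1_u$ onto $O(\log n/\varepsilon^2)$ random probes gives an index of $O(n\log n/\varepsilon^2)$ words for any fixed $p$. The case $p=2$ is the table in [3]. BD-Index [6] is exact, but relies on small separators and has quadratic size in the worst case.

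*Resistance sketches.* For $p=1$, Jambulapati and Sidford [8] achieve size $\widetilde O(n/\varepsilon)$, with queries that solve a global linear system. Their argument starts from a spectral approximation of $L$.

Spectral approximation alone does not control biharmonic distance. Take $K_{2,k}$ with $k$ even. Give half of the degree-two nodes the weights $(1+\delta,1-\delta)$ to the two hubs, and give the other half the reverse. The Laplacian changes by a factor $1\pm\delta$, but $\beta$ between the hubs grows by a factor of at least $1+\delta^2k/2$.

*Partial coloring.* We use the following result of Lau, Wang and Zhou, which builds on Reis and Rothvoss [13].

**Lemma 2.3** ([12, Theorem 1.1]). *Let $M_1,\dots,M_m$ be positive semidefinite $n\times n$ matrices with $\sum_eM_e\preceq I$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. In polynomial time one can find $x\in\mathcal H\cap[-1,1]^m$ with $\Omega(m)$ entries equal to $\pm1$ and $\|\sum_ex_eM_e\|\le16\sqrt{n/m}$.*

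## 3 THE PROBEINDEX ALGORITHM

The index still uses $\Theta(\log n/\varepsilon^2)$ probes, but it stores their table implicitly. We first express the embedding through $n$ nearly orthogonal vectors. We then choose probes whose responses to these vectors are mostly zero. Finally, short random walks recover the part of the table that a query needs.

Throughout, $C_0$ is a sufficiently large absolute constant and
$$r=\lceil C_0\ln n/\varepsilon\rceil .$$
We describe the construction in exact arithmetic and treat word size in Appendix A.3.

### 3.1 New Formula for Biharmonic Distance

We need two preparatory lemmas, whose proofs are in Appendix A.

**Lemma 3.1.** *One can compute numbers $\psi_u$, vectors $\mu_u$ of norm $O(\sqrt{\log n})$, and subspaces $S_u$ of dimension $O(\log n)$ such that, for all $u,v\in V$,*
$$\operatorname{dist}(\phi_v-\phi_u,S_u)\le\psi_v-\psi_u-\langle\mu_u,\phi_v-\phi_u\rangle.\tag{1}$$

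**Lemma 3.2.** *One can compute a reweighted subgraph $\widehat G$ with at most $rn$ edges whose Laplacian satisfies $\frac12L\preceq\widehat L\preceq\frac32L$, and for which $A=(\widehat L-L)L^\dagger$ satisfies $\|A\|_F^2\le\varepsilon n$.*

Distances in $\widehat G$ need not be accurate. We use $\widehat G$ only to change basis. Define the *defect* of a basis $y_1,\dots,y_n$ of $\mathbb R^n$ by
$$\Lambda=\ln\frac{\prod_u\|y_u\|^2}{\det(y_1,\dots,y_n)^2}.$$
It is nonnegative and vanishes exactly for orthogonal bases.

**Lemma 3.3** (New Formula). *The vectors $y_u=(\widehat L\phi)_u+\mathbf 1/n$ form a basis of defect at most $3\varepsilon n$, and*
$$\phi_s-\phi_t=\sum_u(\widehat L^\dagger b_{st})_u\,y_u.\tag{2}$$

*Proof.* The vector $x=\widehat L^\dagger b_{st}$ sums to zero. Hence $\sum_ux_uy_u=\sum_u(\widehat Lx)_u\phi_u$, which is (2).

The $y_u$ are the rows of $I+A$. The matrix $A$ has the same eigenvalues as $L^{\dagger/2}(\widehat L-L)L^{\dagger/2}$, so they are real and lie in $[-\frac12,\frac12]$. On this interval, $\ln(1+\lambda)\ge\lambda-\lambda^2$. Therefore
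$$\ln\det(I+A)\ge\operatorname{tr}A-\operatorname{tr}A^2\ge\operatorname{tr}A-\|A\|_F^2.$$
Also
$$\sum_u\ln\|y_u\|^2\le\sum_u(\|y_u\|^2-1)=2\operatorname{tr}A+\|A\|_F^2.$$
Together these give $\Lambda\le3\|A\|_F^2$. ∎

### 3.2 Adapted Probes

A random projection sends each vector of an orthonormal basis to a random vector of length about one. We choose that random vector so that it also cancels most coordinates of a given short vector.

**Lemma 3.4.** *For every $m\in\mathbb R^D$ there is an efficiently samplable random unit vector $\zeta$ such that*
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta^\top\preceq\frac5{4D}I,$$
*and $m+\zeta$ always has at most $2+16D\|m\|^2$ nonzero entries.*

*Proof.* Put $\theta^2=1/(16D)$. Leave entries of magnitude greater than $\theta$ unchanged. Greedily divide the other nonzero entries into groups $J$ with $\|m_J\|^2\le2\theta^2$, such that all groups but at most one have $\|m_J\|^2\ge\theta^2$. Independently in each group, choose one index $j$ with probability
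$$\rho_j=\frac12\left(\frac{m_j^2}{\|m_J\|^2}+\frac1{|J|}\right),$$
and replace $m_J$ by $(m_j/\rho_j)\mathbf 1_j$. Call the result $m+e$. It has at most $1+\|m\|^2/\theta^2$ nonzero entries.

We have $\mathbb Ee=0$. Since $m_j^2/\rho_j\le2\|m_J\|^2$, we also have $\mathbb Eee^\top\preceq4\theta^2I$. The arithmetic–geometric mean inequality gives $(m_j/\rho_j)^2\le|J|\,\|m_J\|^2$. Consequently
$$\|e\|\le\theta\sqrt{2D}+\theta\sqrt D<1.$$

Now choose a uniform index $i$. The equation $\|e+\tau\mathbf 1_i\|=1$ has one positive and one negative root. Choose $\tau$ among them with conditional mean zero, and set $\zeta=e+\tau\mathbf 1_i$. Expanding the equation gives $\mathbb E[\tau^2\mid e,i]=1-\|e\|^2\le1$. This step therefore adds at most $I/D$ to the covariance, and at most one nonzero entry. ∎

**Lemma 3.5** (Adapted Probes). *Let $y_1,\dots,y_n$ be a basis of defect $\Lambda$, and let $D\ge1$. One can sample a $D\times n$ matrix $Z$ such that, for every fixed $x$,*
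$$\mathbb E\|Zx\|^2=\|x\|^2,\qquad\operatorname{Var}\|Zx\|^2\le\frac5D\|x\|^4.$$
*The vectors $Zy_1,\dots,Zy_n$ have at most $2n+24D\Lambda$ nonzero entries in total, in expectation.*

*Proof.* Gram–Schmidt gives an orthonormal basis $o_1,\dots,o_n$ with
$$y_u=\sigma_u(o_u+x_u),\qquad x_u\in\operatorname{span}(o_1,\dots,o_{u-1}).$$
Then $\Lambda=\sum_u\ln(1+\|x_u\|^2)$. Define $Zo_1,Zo_2,\dots$ in order. At step $u$, the vector $Zx_u$ is already determined. Let $Zo_u=\zeta_u$ be drawn from Lemma 3.4 with $m=Zx_u$.

For $x=\sum_uc_uo_u$, put $X_u=\sum_{v\le u}c_v\zeta_v$. Since each $\zeta_v$ is a unit vector,
$$\|X_u\|^2=\sum_{v\le u}c_v^2+2\sum_{v\le u}c_v\langle\zeta_v,X_{v-1}\rangle.$$
The last sum is a martingale. This proves the formula for the mean and shows that $\mathbb E\|X_u\|^2\le\|x\|^2$. Orthogonality of martingale increments gives
$$\operatorname{Var}\|X_n\|^2\le4\sum_vc_v^2\cdot\frac5{4D}\,\mathbb E\|X_{v-1}\|^2\le\frac5D\|x\|^4.$$

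Finally, $Zy_u=\sigma_u(Zx_u+\zeta_u)$ and $\mathbb E\|Zx_u\|^2=\|x_u\|^2$. The expected number of nonzero entries of $Zy_u$ is thus at most
$$\min\{D,\ 2+16D\|x_u\|^2\}\le2+24D\ln(1+\|x_u\|^2).$$
Summing over $u$ completes the proof. ∎

This already gives the space bound. With $D=O(\varepsilon^{-2})$ and $\Lambda\le3\varepsilon n$, the vectors $Zy_u$ have $O(n/\varepsilon)$ nonzero entries in expectation. By (2), one Laplacian solve in $\widehat G$ then yields $Z(\phi_s-\phi_t)$. We next remove the need for a global solve.

### 3.3 Random-Walk Based Estimator

In this subsection, neighbors, walks and hitting probabilities refer to $\widehat G$. Its weights are $\widehat w$, and its resistances satisfy $\widehat R\le2R$. The plan is to store full probe responses at a few landmarks, interpolate crudely from them, and correct the error by sampling.

Define
$$\nu_u=1+|(\widehat L\psi)_u|+\|(\widehat L\phi)_u\|.$$
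Lemma 3.2 gives $\sum_u\|(\widehat L\phi)_u\|\le\sqrt n\,\|\widehat LL^\dagger\|_F\le2n$. The right side of (1) is nonnegative, so summing it over the edges at $u$ gives
$$(\widehat L\psi)_u\le\|\mu_u\|\,\|(\widehat L\phi)_u\|.$$
The entries of $\widehat L\psi$ sum to zero. Hence $\sum_u\nu_u=O(n\sqrt{\log n})\le rn$.

**Lemma 3.6** (Landmarks). *One can find a nonempty set $T$ of $O(1+n/r)$ nodes with these properties.*

1. *Every $x\notin T$ has at most $r^2$ neighbors.*
2. *Every $x\notin T$ satisfies $\sum_uh_x(u)\nu_u\le r^3$.*
3. *After $T$ is contracted to a root, there is a maximum-weight spanning tree $\mathcal F$ in which deleting the root leaves components of at most $r$ nodes.*

*Proof.* Break ties between weights in a fixed order, and take the maximum-weight spanning tree of $\widehat G$. Put in $T$ a nonempty set of at most $1+n/r$ nodes whose removal splits this tree into components of at most $r$ nodes. Every non-tree edge is the lightest on a cycle. After contraction it remains so or becomes a loop. Thus $\mathcal F$ uses only edges of the original tree, and property 3 holds for every superset of $T$.

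Add the at most $2n/r$ nodes with more than $r^2$ neighbors. Then add each node independently with probability $1/r$. A walk visits at most $r$ distinct nodes, in expectation, before it meets this sample. By Markov's inequality, with probability at least $1/3$ the sample has at most $3n/r$ nodes and
$$\sum_x\sum_uh_x(u)\nu_u\le3r^2n.$$
Resample until this happens. At most $3n/r$ nodes now violate property 2, and we add them to $T$. Enlarging $T$ can only decrease each $h_x$. ∎

Call the components in property 3 *blocks*. The cycle property of maximum-weight spanning trees gives the following.

> $(\ast)$ For each edge $uv$ of $\widehat G$, the path in $\mathcal F$ between its ends has at most $2r$ edges, each of weight at least $\widehat w_{uv}$. If the ends lie in different blocks, this path passes through the root.

**Lemma 3.7** (Interpolation). *For any nodes $x,y$, one can compute $c\in\mathbb R^T$ with $O(\log n)$ nonzero entries such that*
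$$\Big\|\phi_x-\phi_y-\sum_{v\in T}c_v\phi_v\Big\|\le6r^4\,\widehat R(x,y).$$

*Proof.* Abbreviate $\widehat R=\widehat R(x,y)$. Let $q$ vanish on $T$ and satisfy $\widehat Lq=b_{xy}$ outside $T$. Then $\pi=b_{xy}-\widehat Lq$ is supported on $T$, and
$$\phi_x-\phi_y=\sum_uq_u(\widehat L\phi)_u+\sum_{v\in T}\pi_v\phi_v.$$
By Lemmas 2.1 and 3.6, the first sum has norm at most $2r^3\widehat R$.

For $v\in T$, put $\kappa_v^x=\sum_u\widehat w_{vu}h_x(u)$, and define $\kappa^y$ likewise. Lemma 2.1 bounds $|\pi_v-(b_{xy})_v|$ by $\widehat R(\kappa_v^x+\kappa_v^y)$. We can therefore write
$$\pi=b_{xy}|_T+\pi^x+\pi^y,\qquad|\pi_v^x|\le\widehat R\kappa_v^x,\quad|\pi_v^y|\le\widehat R\kappa_v^y.$$

If $x\in T$, then $\pi^x=0$. Otherwise $h_x$ is harmonic outside $T\cup\{x\}$, so $\widehat Lh_x=(\sum_v\kappa_v^x)\mathbf 1_x-\kappa^x$. Put $d_v=\operatorname{dist}(\phi_v-\phi_x,S_x)$. Summing (1) with weights $\kappa_v^x$ gives
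$$\sum_v\kappa_v^xd_v\le\sum_uh_x(u)\Big(\langle\mu_x,(\widehat L\phi)_u\rangle-(\widehat L\psi)_u\Big)\le O(\sqrt{\log n})\,r^3\le r^4.$$

Let $P$ be the orthogonal projection onto $S_x$. Apply Carathéodory's theorem for cones to the magnitudes $|\pi_v^x|$, keeping their signs fixed. It gives $c^x$ with at most $\dim S_x+3$ nonzero entries such that
$$\sum_vc_v^x,\qquad\sum_vc_v^xP(\phi_v-\phi_x),\qquad\sum_v|c_v^x|d_v,\qquad\sum_v|c_v^x|$$
have the same values as for $\pi^x$. The first three equalities imply
$$\Big\|\sum_v(\pi_v^x-c_v^x)\phi_v\Big\|\le2\sum_v|\pi_v^x|d_v\le2r^4\widehat R.$$
Treat $y$ in the same way, and take $c=b_{xy}|_T+c^x+c^y$. ∎

Define $\phi_v^0=\phi_v$ for $v\in T$. For $x\notin T$, let $xy$ be the edge of $\widehat G$ that leads from $x$ toward the root of $\mathcal F$. Set
$$\phi_x^0=\phi_y^0+\sum_vc_v\phi_v,$$
with $c$ from Lemma 3.7. Each $\phi_x^0$ is then a combination of $O(r\log n)$ landmark vectors.

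The error $\Delta=\phi-\phi^0$ vanishes on $T$. Across a tree edge $e$ it changes by at most $6r^4/\widehat w_e$. By $(\ast)$, every edge of $\widehat G$ satisfies $\widehat w_{uv}\|\Delta_u-\Delta_v\|\le12r^5$. Hence
$$\|(\widehat L\Delta)_u\|\le12r^7\qquad(u\notin T).\tag{3}$$

We now define the walk. Write the principal submatrix of $\widehat L$ on $V\setminus T$ as $B-W$. Here $B$ is its block-diagonal part, and $W\ge0$ contains the weights between different blocks. The matrix $B^{-1}$ is entrywise nonnegative. Put
$$K=B^{-1}W,\qquad N=(I-K)^{-1}=I+(B-W)^{-1}W,\qquad\omega_v=\sum_uN_{uv}.$$
The identity $N=I+NK$ gives $\omega_v=1+\sum_u\omega_uK_{uv}$. The *backward walk* at $v$ stops with probability $1/\omega_v$ and moves to $u$ with probability $\omega_uK_{uv}/\omega_v$.

For a query $(s,t)$, let
$$a=B^{-1}(b_{st}|_{V\setminus T}),\qquad\Gamma=\sum_v|a_v|\omega_v.$$
Start the backward walk at $v$ with probability $|a_v|\omega_v/\Gamma$. If it stops at $u$, define
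$$\Xi=\operatorname{sgn}(a_v)\,\Gamma\,(\widehat L\Delta)_u.\tag{4}$$
If $\Gamma=0$, set $\Xi=0$.

**Lemma 3.8.** *We have $1\le\omega_v\le2r^6$. Moreover,*
$$\mathbb E\Xi=\Delta_s-\Delta_t,\qquad\|\Xi\|\le140\,r^{14}\sqrt{\beta(s,t)}.$$

*Proof.* The entries of the Green function are $(B-W)^{-1}_{ux}=h_x(u)\widehat R(x,T)$, where $\widehat R(x,T)$ is the resistance from $x$ to the contracted root. If $W_{xv}>0$, then $(\ast)$ gives $\widehat R(x,T)W_{xv}\le r$. By properties 1 and 2 of Lemma 3.6,
$$\omega_v=1+\sum_x\widehat R(x,T)W_{xv}\sum_uh_x(u)\le1+r^2\cdot r\cdot r^3.$$
In particular, the walk stops almost surely.

The factors $\omega$ telescope along a trajectory. So the walk from $v$ stops at $u$ after exactly $j$ moves with probability $(K^j)_{uv}/\omega_v$. Summing over $j$ gives $N_{uv}/\omega_v$. Therefore
$$\mathbb E\Xi=\sum_uq_u(\widehat L\Delta)_u,\qquad q=Na=(B-W)^{-1}(b_{st}|_{V\setminus T}).$$
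Extend $q$ by zero on $T$. Then $\widehat Lq=b_{st}$ outside $T$, while $\Delta=0$ on $T$. By symmetry of $\widehat L$, the sum equals $\Delta_s-\Delta_t$.

The vector $a$ is supported on at most two blocks. Applying Lemma 2.1 with the complement of each block in place of $T$ gives $|a_v|\le\widehat R(s,t)$. Thus $\Gamma\le4r^7\widehat R(s,t)$. Now use (3) and $\widehat R\le2\sqrt{2\beta}$. ∎

### 3.4 Algorithm Description

Algorithm 1 combines these parts. A query never forms a vector in $\mathbb R^n$. It computes only images under the probes.

> **Algorithm 1: `ProbeIndex`**
>
> **Build**$(G,\varepsilon)$
> 1. Compute and store $\widehat G$.
> 2. Store $T$, the tree $\mathcal F$ with its blocks, the coefficients of Lemma 3.7 for its edges, and the numbers $\omega_v$.
> 3. Draw $\Theta(\log n)$ independent matrices $Z_i$ from Lemma 3.5, using the basis of Lemma 3.3 and $D=\lceil800/\varepsilon^2\rceil$.
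> 4. For each $i$, store $Z_i\mathbf 1$, the vectors $Z_i\phi_v$ for $v\in T$, and the nonzero entries of $Z_iy_u$ for all $u$.
>
> **Query**$(s,t)$
>
> 5. For each $i$, run $\Theta(r^{28}/\varepsilon^2)$ fresh backward walks. Let $\overline\Xi_i$ be the average of their values (4).
> 6. Compute $Z_ig_i$, where $g_i=\phi_s^0-\phi_t^0+\overline\Xi_i$.
> 7. Return the median of the numbers $\|Z_ig_i\|^2$.

**Theorem 3.9.** *In randomized polynomial time, `ProbeIndex` builds an index of $O(n\log n/\varepsilon)$ words. With high probability over the construction, every query $(s,t)$ returns a value in $(1\pm\varepsilon)\beta(s,t)$ with high probability. The query time is $(\log n/\varepsilon)^{O(1)}$.*

*Proof.* **Size.** The graph $\widehat G$ takes $O(rn)$ words, and step 2 takes $O(n\log n)$. The dense vectors in step 4 take $O((1+n/r)D\log n)$ words, which is within the bound because $\varepsilon\ge1/n$.

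By Lemmas 3.3 and 3.5, the sparse vectors take $O(n\log n/\varepsilon)$ words in expectation. Repeat step 3 until their size is at most twice this bound. The conditioning at most doubles any failure probability.

**Accuracy.** Let $g=\phi_s-\phi_t$. By Lemma 3.8 and Chebyshev's inequality,
$$\|g_i-g\|\le\varepsilon\|g\|/8$$
with probability at least $0.9$. The walks do not depend on the probes, so $g_i$ is independent of $Z_i$. Lemma 3.5 then gives $\|Z_ig_i\|^2\in(1\pm\varepsilon/4)\|g_i\|^2$ with probability at least $0.9$.

Each repetition is therefore correct with probability at least $0.8$, independently of the others. The median fails with probability at most $n^{-2c-2}$ for any prescribed $c$. By Markov's inequality and a union bound over pairs, with probability $1-n^{-c}$ over the construction, every pair has query failure probability at most $n^{-c}$.

**Time.** Truncate each walk after $O(r^6\log n)$ moves. By Lemma 3.8, this affects the answer with inverse-polynomial probability. One move needs one column of $K$, which requires solving at most $r^2$ systems of size at most $r$. At the stopping node,
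$$Z_i(\widehat L\Delta)_u=Z_iy_u-\frac1nZ_i\mathbf 1-\sum_v\widehat w_{uv}(Z_i\phi_u^0-Z_i\phi_v^0)$$
is computed from stored data in $O(r^3D\log n)$ operations. Altogether, a query uses $O(r^{42})$ arithmetic operations. ∎

For small $\varepsilon$, formula (2) with a nearly-linear Laplacian solver gives the alternative query time $\widetilde O(n/\varepsilon)$ from the same index.

**Corollary 3.10.** *For fixed $0<p<2$, the same guarantees hold for $\beta_p$ with $O(n\log^3n/\varepsilon)$ words.*

*Proof.* Let $G_\tau$ be $G$ with one new node, joined to every old node by an edge of weight $\tau$. On vectors that sum to zero on $V$ and vanish at the new node, its Laplacian acts as $L+\tau I$. Its biharmonic distances on $V$ are therefore $b_{st}^\top(L+\tau I)^{-2}b_{st}$.

Let $f(x)=e^{(2-p)x}/(1+e^x)^2$. This function is analytic for $|\operatorname{Im}x|\le\pi/2$, where
$$|f(x)|\le e^{-\min\{p,2-p\}|\operatorname{Re}x|}.$$
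The trapezoidal rule with step $\eta$ and any offset therefore approximates $\int_{\mathbb R}f$ to within $O(e^{-\pi^2/\eta})$ [20, Theorem 5.1]. Take $\eta=\Theta(1/\log(1/\varepsilon))$ and $\tau_j=e^{j\eta}$. Since
$$\tau_j^{2-p}(\lambda+\tau_j)^{-2}=\lambda^{-p}f(j\eta-\ln\lambda),$$
we obtain
$$\frac{\eta}{\int_{\mathbb R}f}\sum_{|j\eta|\le O(\log n)}\frac{\tau_j^{2-p}}{(\lambda+\tau_j)^2}\in(1\pm\varepsilon/4)\lambda^{-p}$$
for every nonzero eigenvalue $\lambda$ of $L$.

Thus $\beta_p$ is approximated by a positive combination of $O(\log^2n)$ biharmonic distances. Round each $\tau_j$ to sufficient inverse-polynomial precision and rescale the weights to integers. Then apply Theorem 3.9 to each $G_{\tau_j}$ with error $\varepsilon/4$. ∎

## 4 LOWER BOUNDS

In this section $p$ is fixed, constants may depend on $p$, $\varepsilon$ is sufficiently small, and $n$ is sufficiently large. If one string is a valid index for two graphs, their intervals of acceptable answers must intersect. Hence, for all $s,t$,
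$$|\beta_p(s,t)-\beta_p'(s,t)|\le\varepsilon\big(\beta_p(s,t)+\beta_p'(s,t)\big).\tag{5}$$
We also use the fact that a Hamming ball of radius at most $M/50$ in $\{0,1\}^M$ has at most $2^{M/2}$ points.

### 4.1 All Orders

**Theorem 4.1.** *For every $p>0$, an index for $\beta_p$ needs $\Omega(\min\{n/\varepsilon,n^2\})$ bits on some connected unweighted graph.*

*Proof.* Let $k=\lfloor\min\{c/\varepsilon,n/2\}\rfloor$ for a small constant $c$. Form $\lfloor n/k\rfloor-1$ groups of $k$ nodes, and put an arbitrary simple graph on each. Join the remaining $k'\in[k,2k)$ nodes to all nodes in the groups.

Suppose the graph on one group has Laplacian $X$. Its eigenvalues lie in $[0,k]$. For $s,t$ in that group,
$$\beta_p(s,t)=b_{st}^\top f(X)b_{st}\le2k^{-p},\qquad f(\lambda)=(\lambda+k')^{-p}.$$

Consider two instances with the same index, having Laplacians $X$ and $X'$ on this group. Let $Q$ be the matrix of differences between their distances there. By (5), $|Q_{st}|\le4\varepsilon k^{-p}$. The matrix $f(X)-f(X')$ annihilates $\mathbf 1$, so it equals $-\frac12HQH$, where $H=I-\mathbf 1\mathbf 1^\top/k$. Its Frobenius norm is thus at most $2\varepsilon k^{1-p}$.

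In terms of orthonormal eigenpairs of $X$ and $X'$,
$$\|f(X)-f(X')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2\langle x_i,x_j'\rangle^2.$$
On $[0,k]$ we have $|f'|\ge p(3k)^{-p-1}$. It follows that
$$\|X-X'\|_F=O(\varepsilon k^2)\le k/10.$$
So the two graphs on the group differ in at most $k^2/200\le\binom k2/50$ edges.

One index therefore allows at most $2^{\binom k2/2}$ of the $2^{\binom k2}$ choices in each group. There are $\Omega(n/k)$ groups, so some index has $\Omega(nk)$ bits. ∎

### 4.2 Orders Above Two

Above order two, a light pendant edge amplifies the potential at its point of attachment. This lets the distances reveal inner products of nearly arbitrary sign vectors.

**Theorem 4.2.** *For every $p>2$, an index for $\beta_p$ needs $\Omega(\min\{n/\varepsilon^2,n^2\})$ bits on some connected graph with integer weights at most $n^{O(1)}$. For $p\ge3$, the graph can be unweighted.*

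*Proof.* Let $k$ be the largest power of two not exceeding $\min\{c/\varepsilon^2,n/9\}$, for a small constant $c$, and put $d=2k$. Set $\delta=1$ if $p\ge3$, and $\delta=1/\lceil d^{(3-p)/(p-2)}\rceil$ otherwise. In both cases,
$$\eta:=\delta^{2-p}d^{-4}\ge d^{-p-1}.$$
We use weights $1$ and $\delta$. Scaling by $1/\delta$ makes them integers.

**The graph.** Call $Y\in\{\pm1\}^{k\times k}$ *admissible* if $\|Y\|\le C\sqrt k$. For a suitable absolute constant $C$, at least half of all sign matrices are admissible [21, Theorem 4.4.5]. Fix a $k\times k$ Hadamard matrix $U$, and let $\Sigma$ be the $2k\times k$ matrix obtained by stacking $Y$ and $U$.

The gadget for $Y$ has left nodes $(i,\alpha)$ for $i\le2k$ and right nodes $(j,\alpha)$ for $j\le k$, where $\alpha=\pm1$. Join left $(i,\alpha)$ to right $(j,\alpha\Sigma_{ij})$ with weight $1$. Attach a pendant node to each right node with weight $\delta$. A gadget has $8k$ nodes.

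Take $\lfloor(n-k)/(8k)\rfloor$ gadgets, each with its own admissible matrix. Join $k$ further nodes to all left nodes with weight $1$. Attach any leftover nodes as leaves to one of these $k$ nodes.

**Its distances.** Consider vectors supported on one gadget that change sign under $\alpha\mapsto-\alpha$. They form an invariant subspace, on which the Laplacian acts as
$$\begin{pmatrix}dI&-\Sigma&0\\-\Sigma^\top&(d+\delta)I&-\delta I\\0&-\delta I&\delta I\end{pmatrix}.$$
By the singular value decomposition, the upper left block of its $(-p)$th power is $f(\Sigma\Sigma^\top)$, where
$$f(\sigma^2)=(M_\sigma^{-p})_{11},\qquad M_\sigma=\begin{pmatrix}d&-\sigma&0\\-\sigma&d+\delta&-\delta\\0&-\delta&\delta\end{pmatrix}.$$
Only values $\sigma^2=O(d)$ occur. We claim that
$$f(\sigma^2)=d^{-p}+\eta\sigma^2+O(\eta).\tag{6}$$

The least eigenvalue $\lambda_0$ of $M_\sigma$ lies in $[0,\delta]$. By interlacing, the other two are at least $d-\sigma\ge d/2$. A unit eigenvector $z$ for $\lambda_0$ satisfies
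$$(d-\lambda_0)z_1=\sigma z_2,\qquad(d+O(1))z_2=\delta z_3,\qquad\lambda_0z_3=\delta(z_3-z_2).$$
Hence $\lambda_0=\delta(1+O(1/d))$ and $z_1^2=\sigma^2\delta^2d^{-4}(1+O(1/d))$. This eigenvalue contributes $\eta\sigma^2+O(\eta)$ to $f(\sigma^2)$.

For the other two eigenvalues, use the following estimate, valid for all $\lambda>0$:
$$\lambda^{-p}\,\mathbb I[\lambda\ge d/2]=d^{-p}\left(1-p\,\frac{\lambda-d}d+O\!\left(\frac{(\lambda-d)^2}{d^2}\right)\right).$$
The spectral measure of the first coordinate has mean $d$ and variance $\sigma^2$. Integrating against it gives $d^{-p}(1+O(1/d))=d^{-p}+O(\eta)$. This proves (6).

Now take distinct left nodes $s=(i,1)$ and $t=(i',1)$ of the gadget. The part of $b_{st}$ that is even in $\alpha$ is a unit eigenvector with eigenvalue $d$. Its odd part has coordinates $(\mathbf 1_i-\mathbf 1_{i'})/\sqrt2$ in the orthonormal basis used above. By (6),
$$\beta_p(s,t)=2d^{-p}+\eta\big(k-\langle\Sigma_i,\Sigma_{i'}\rangle+O(1)\big)=O(\eta k),\tag{7}$$
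where $\Sigma_i$ is the $i$th row of $\Sigma$.

**Counting.** Suppose two instances share an index and use matrices $Y$ and $Y'$ in some gadget. By (5) and (7), every entry of $(Y-Y')U^\top$ is $O(1+\varepsilon k)$. Since $U/\sqrt k$ is orthogonal,
$$\|Y-Y'\|_F=O(\sqrt k+\varepsilon k^{3/2})\le k/10.$$
Thus $Y$ and $Y'$ differ in at most $k^2/400$ entries.

In each gadget, one index allows at most $2^{k^2/2}$ of the at least $2^{k^2-1}$ admissible matrices. There are $\Omega(n/k)$ gadgets, so some index has $\Omega(nk)$ bits. ∎

Random projection, or a list of all distances when $\varepsilon<n^{-1/2}$, matches this bound up to logarithmic factors.

## 5 RELATED WORK

The closest earlier results concern resistance distance. Following the quadratic-form sketches of Andoni et al. [14], Jambulapati and Sidford [8] obtained resistance sketches of size $\widetilde O(n/\varepsilon)$. Chu et al. [9] obtained sparsifiers of that size. Fast queries at this size were obtained for expanders by Li and Sachdeva [10] and by Dwaraknath et al. [11]. To our knowledge, the combination of size and query time in Corollary 3.10 is new for general graphs even at $p=1$. For $p=2$, we know of no earlier general bound of size $\widetilde O(n/\varepsilon^{2-\Omega(1)})$, at any query time. Recent query lower bounds for local resistance estimation [22] concern a different model, without preprocessing.

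Several ingredients have antecedents. Adapted probes combine the exact column norms of sparse Johnson–Lindenstrauss maps [16] with unbiased sparse rounding. They are motivated by the principle that communicating a random sample costs about its relative entropy from a known distribution [15].

Lemma 3.1 uses power diagrams with prescribed cell measures [17], in the spirit of transport proofs of the Michael–Simon inequality [18]. Repeated partial coloring under linear constraints follows [12]. Random terminals were used to shorten walks by Durfee et al. [19]. The backward walk is a form of the classical Neumann–Ulam estimator with importance weights.

## 6 CONCLUSION

All biharmonic distances of a graph can be stored to relative error $\varepsilon$ in $\widetilde\Theta(n/\varepsilon)$ bits, with query time polynomial in $\log n$ and $1/\varepsilon$. The saving comes from adapting the probes to a nearly orthogonal basis obtained from the graph. It extends to every lower order and fails at every higher order.

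Three questions remain. Can the index be built in nearly linear time? Can the query time be reduced to $\widetilde O(\varepsilon^{-2})$? What is the optimal size for unweighted graphs when $2<p<3$?

## A PROOFS

### A.1 Proof of Lemma 3.1

**Step 1: Cells of equal measure.** Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Minimize
$$\mathbb E\max_u\big(\langle\gamma,\phi_u\rangle-\psi_u\big)\qquad\text{subject to}\quad\sum_u\psi_u=0.$$
The objective is at least $\max_u(-\psi_u)$, so a minimizer exists. Let $\Omega_u$ be the event that $u$ attains the maximum. Ties have probability zero, so the partial derivative in $\psi_u$ is $-\Pr(\Omega_u)$. At the minimizer these derivatives are equal, and hence $\Pr(\Omega_u)=1/n$.

Put $\mu_u=\mathbb E[\gamma\mid\Omega_u]$. Jensen's inequality gives
$$e^{\|\mu_u\|^2}\le\mathbb E\big[e^{\langle\mu_u,\gamma\rangle}\mid\Omega_u\big]\le ne^{\|\mu_u\|^2/2}.$$
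Thus $\|\mu_u\|^2\le2\ln n$. Denote the right side of (1) by $\chi_{uv}$. On $\Omega_u$,
$$\langle\gamma-\mu_u,\phi_v-\phi_u\rangle\le\chi_{uv}.\tag{8}$$
Taking conditional expectations shows that $\chi_{uv}\ge0$.

**Step 2: The subspaces.** Fix $u$ and start with $S_u=\{0\}$. While some $v$ violates (1), add $\phi_v-\phi_u$ to the span. Let $a_1,\dots,a_k$ be the vectors added, and let $o_1,\dots,o_k$ be their Gram–Schmidt basis. Put
$$\tau_i=\langle a_i,o_i\rangle,\qquad\gamma_i=\langle\gamma,o_i\rangle,\qquad c_i=\langle\mu_u,o_i\rangle.$$
By construction, $\tau_i$ exceeds the corresponding $\chi_{uv}$. So (8) implies that, on $\Omega_u$,
$$\gamma_i\le\theta_i:=c_i+1-\frac1{\tau_i}\sum_{j<i}\langle a_i,o_j\rangle(\gamma_j-c_j).$$
Note that $\mathbb E[\theta_i\mid\Omega_u]=c_i+1$.

Let $\Phi$ be the standard normal distribution function. Each $\theta_i$ depends only on earlier coordinates. Integrating in the order $\gamma_k,\dots,\gamma_1$ gives
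$$\mathbb E\prod_i\frac{\mathbb I[\gamma_i\le\theta_i]}{\Phi(\theta_i)}=1.$$
Restrict this expectation to $\Omega_u$. Jensen's inequality and the convexity of $-\ln\Phi$ yield
$$\ln n\ge\sum_i\mathbb E[-\ln\Phi(\theta_i)\mid\Omega_u]\ge\sum_i-\ln\Phi(c_i+1).$$
Since $\sum_ic_i^2\le2\ln n$, at most $2\ln n$ indices have $c_i>1$. Every other index contributes at least $-\ln\Phi(2)>1/44$. Therefore $k\le46\ln n$.

**Step 3: Computation.** Steps 1 and 2 show that the following semidefinite program in $\psi_u,\mu_u,P_u$ is feasible, with $P_u$ the projection onto $S_u$:
$$0\preceq P_u\preceq I,\qquad\operatorname{tr}P_u\le46\ln n,\qquad\|\mu_u\|^2\le2\ln n,\qquad\|(I-P_u)(\phi_v-\phi_u)\|\le\chi_{uv}.$$
From any solution, let $S_u$ be spanned by the eigenvectors of $P_u$ with eigenvalue at least $1/2$, and double $\psi$ and $\mu$. This gives (1) with $\dim S_u\le92\ln n$.

An approximate solution suffices. Adding $\eta\|\phi_u\|^2$ to $\psi_u$ and $2\eta\phi_u$ to $\mu_u$ increases $\chi_{uv}$ by $\eta\|\phi_u-\phi_v\|^2$. Taking $\eta=n^{-2}$ absorbs a sufficiently small inverse-polynomial violation and changes $\mu_u$ by $O(1)$. ∎

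### A.2 Proof of Lemma 3.2

We remove a constant fraction of the edges in each round. Suppose the current graph has $m>rn$ edges, weights $w'$, and Laplacian $L'$, with $\|(L'-L)L^\dagger\|_F\le\sqrt n$. Then $\sum_u\|(L'\phi)_u\|\le2n$.

Let $a_{uv}$ be the component of $w'_{uv}(\phi_u-\phi_v)$ orthogonal to $S_u$. Sum (1) over ordered pairs with weights $w'_{uv}$. The $\psi$ terms cancel, leaving
$$\sum_{u,v}\|a_{uv}\|\le\sum_u\langle\mu_u,(L'\phi)_u\rangle=O(n\sqrt{\log n}).$$
Hence all but at most $m/20$ edges satisfy $\|a_{uv}\|+\|a_{vu}\|\le\tau$, for some $\tau=O(n\sqrt{\log n}/m)$. Call these edges *good*. The quadratic form
$$Q(x)=\sum_u\Big\|\sum_{v:\,uv\text{ good}}x_{uv}a_{uv}\Big\|^2$$
on $\mathbb R^m$ has trace at most $m\tau^2$.

Let $\mathcal H$ consist of the vectors $x$ satisfying three conditions.

1. The entries of $x$ vanish on edges that are not good.
2. For every $u$, the vector $\sum_vx_{uv}w'_{uv}(\phi_u-\phi_v)$ is orthogonal to $S_u$.
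3. The vector $x$ is orthogonal to all eigenvectors of $Q$ with eigenvalue greater than $20\tau^2$.

Each condition imposes at most $m/20$ linear constraints. For the second, this follows from $\sum_u\dim S_u=O(n\log n)$ and the choice of $C_0$. Thus $\dim\mathcal H\ge4m/5$.

Apply Lemma 2.3 to $M_e=w'_eL'^{\dagger/2}b_eb_e^\top L'^{\dagger/2}$. For the resulting $x$, the matrix $E=\sum_ex_ew'_eb_eb_e^\top$ satisfies
$$\pm E\preceq16\sqrt{n/m}\,L',\qquad\|EL^\dagger\|_F^2=Q(x)\le20\tau^2m=O\!\left(\frac{n^2\log n}m\right).$$
Replace $x$ by $-x$ if necessary, so that $\Omega(m)$ entries equal $-1$. Then replace each $w'_e$ by $(1+x_e)w'_e$.

Stop when at most $rn$ edges remain. The edge counts decrease geometrically, so after any number of rounds the total relative spectral error is $O(r^{-1/2})$ and
$$\|(L'-L)L^\dagger\|_F=O\big(\sqrt{n\log n/r}\big).$$
For large $C_0$, these bounds are at most $1/4$ and $\frac12\sqrt{\varepsilon n}$, respectively. This maintains the inductive hypothesis and proves the lemma with room to spare. ∎

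### A.3 Word Size

Preprocessing time counts arithmetic operations, eigendecompositions, and the semidefinite program in A.1. We check that the stored numbers need only $O(\log n)$ bits each.

First round the weights of $\widehat G$ to multiples of a sufficiently small inverse power of $n$. The slack in A.2 absorbs this change. All later objects are defined from the rounded graph.

Every other stored number has magnitude $n^{O(1)}$. For the probes, $\|Z_i\|\le\sqrt n$, because $Z_i$ sends an orthonormal basis to unit vectors. For the interpolation coefficients, Lemma 3.7 preserves $\sum_v|\pi_v^x|$, which is polynomially bounded. For $\omega$, use Lemma 3.8 and $r\le n^{O(1)}$. The matrices $B$ and $B^{-1}$ also have polynomially bounded norms.

Round these stored numbers to additive precision $n^{-C}$, and renormalize the sampling probabilities. A query makes polynomially many moves and $\omega_v\ge1$, so the joint law of its walks changes by $n^{O(1)-C}$ in total variation. For fixed walks, its output changes by $n^{O(1)-C}$. Since $\varepsilon\beta(s,t)\ge n^{-O(1)}$ for $s\ne t$, a sufficiently large constant $C$ preserves the guarantees of Theorem 3.9. ∎
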